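# The Cost of Orthonormal Factors in Low Separation Rank Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low Separation Rank (LSR) model for tensor Generalized Linear Models (GLMs) writes a coefficient tensor of order $K$ as a sum of $S$ Tucker tensors with one common core and orthonormal factor matrices. In the Tucker and block term models, orthonormality is only a normalisation. This work asks what it costs when the core is shared. We show that it costs nothing for matrices, and that for tensors its cost is exponential in the order. In the worst case, rewriting $S$ terms with arbitrary factors in the orthonormal model takes $\Theta(2^KS)$ terms, even when the core may be replaced by any other core of the same size. If arbitrarily accurate approximation is enough, the answer is $\Theta(2^{K(1-1/S)}S)$. The implied constants are absolute, and an exponential cost already occurs for $2\times\dots\times2$ cores. By contrast, $(K+1)S$ terms suffice when the orthonormal factors may be complex. The lower bounds combine a Clifford algebra flattening with a dimension argument that eliminates the unknown core. As a consequence, a real orthonormal LSR model with too few terms can be misspecified, while one with enough terms has an exponential factor in its minimax risk.

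## 1 Introduction

In tensor regression, a response $y$ depends on an array of covariates $\underline{\mathbf X}$ through $\langle\underline{\mathbf B},\underline{\mathbf X}\rangle$. The coefficient tensor $\underline{\mathbf B}$ usually has far more entries than there are samples, so it is restricted to a structured family. Taki, Sarwate and Bajwa (2023) proposed the LSR family

$$\underline{\mathbf B}=\sum_{s=1}^S\underline{\mathbf G}\times_1A_{1,s}\times_2\cdots\times_KA_{K,s},\tag{1}$$

in which all terms use the same core $\underline{\mathbf G}$. Their parameter space and their estimation algorithm, LSRTR, require each factor $A_{k,s}$ to have orthonormal columns.

This requirement is harmless for a single Tucker tensor: one takes a QR decomposition of each factor and moves the triangular part into the core. The same step works in the Block Tensor Decomposition (BTD), where every term has its own core. In (1), however, a change of the core that normalises one term alters all the others. It is therefore natural to ask how many orthonormal terms are needed to express $S$ unconstrained ones.

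A parameter count suggests a small constant factor, because orthonormality removes only $r(r+1)/2$ of the $mr$ parameters of a tall $m\times r$ factor. We show that the factor is exponential in $K$, however tall the factors are.

### 1.1 Contributions

First, we give explicit conversions to orthonormal factors. They use $S$ terms when $K=2$, at most $2^KS$ terms in general, and at most $2^{K-\lfloor K/S\rfloor}S$ terms when the original factors have full rank. With complex factors, $(K+1)S$ terms suffice.

Secondly, we prove that the real conversions are optimal up to absolute constants. The lower bounds hold against every choice of new core, and for almost every original core. The constraint already matters for third-order tensors, where $S$ terms with full-rank factors can require $2S-1$ orthonormal terms.

Finally, we derive consequences for estimation. For a single Kronecker product of factor matrices, we also find the exact number of terms required and, for factors with two columns, the exact approximation error.

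### 1.2 Relation To Prior Work

Separation rank goes back to Beylkin and Mohlenkamp (2002). It was used for covariance estimation by Tsiligkaridis and Hero (2013) and for dictionary learning by Ghassemi et al. (2020). The model (1) is a special case of the BTD of De Lathauwer (2008). We know of no earlier comparison between its constrained and unconstrained forms.

For a single matrix, orthogonality has a bounded cost. Li and Poon (2002) showed that every real square matrix is a linear combination of four orthogonal matrices. Our conversions use the classical dilation of a contraction (Halmos, 1950).

The closest work concerns the behaviour of rank with respect to a variety under tensor products. Ballico et al. (2021, Theorem 2.6) characterised when a product of two points of rank two has rank three rather than four, in terms of multisecant lines. Our complex conversion uses the interpolation along a line that underlies their Proposition 2.3. Generalised flattenings are developed by Landsberg and Ottaviani (2013), and Christandl, Jensen and Zuiddam (2018) observed that the resulting bounds are multiplicative. We apply this method to Clifford matrices, the classical matrix factorisations of a quadric (Buchweitz, Eisenbud and Herzog, 1987).

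These ideas bound the number of terms in a fixed Kronecker product, and Theorem 4(a) is a direct application of them. They do not by themselves give an exponential bound for (1). Each term of (1), taken alone, is an orthonormal Tucker tensor, so a bound obtained by adding flattening ranks over the terms can never exceed $S$. The main work of this paper is to exploit the fact that the unknown core is common to all terms.

### 1.3 Organization

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the conversions. Section 5 states and proves the lower bounds, and Section 6 concludes. Proofs of the lemmas and of Theorem 4 are in the appendix.

## 2 Preliminaries

We identify tensors with vectors in $\mathbb R^{m_1}\otimes\dots\otimes\mathbb R^{m_K}$. The core size is $\mathbf r=(r_1,\dots,r_K)$, and $\tilde r=\prod_kr_k$. Factors are tall throughout, in the sense that $m_k\ge2r_k$. Standard basis vectors are $e_1,e_2,\dots$.

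An *isometry* is a real matrix $U$ with $U^\top U=I$. An *isometric product* is a Kronecker product $\bigotimes_kU_k$ of isometries $U_k\in\mathbb R^{m_k\times r_k}$. A complex vector $z$ is *isotropic* if $z^\top z=0$. Isometries map isotropic vectors to isotropic vectors, and the isotropic vectors $e_j\pm ie_{j'}$, $j\ne j'$, span $\mathbb C^r$ when $r\ge2$.

**Definition 1 (Free and Orthonormal LSR Models).** The free model is

$$\mathcal F_{\mathbf r,S}=\Big\{\sum_{s=1}^S(A_{1,s}\otimes\dots\otimes A_{K,s})\,g\ :\ g\in\mathbb R^{\tilde r},\ A_{k,s}\in\mathbb R^{m_k\times r_k}\Big\}.$$

Requiring every factor to have full column rank gives $\mathcal F^\circ_{\mathbf r,S}$. Requiring every factor to be an isometry gives $\mathcal P_{\mathbf r,S}$.

The set $\mathcal P_{\mathbf r,S}$ is the parameter space of Taki et al. (2023), with their "rank" read as the size of the core. The set $\mathcal F^\circ_{\mathbf r,S}$ is dense in $\mathcal F_{\mathbf r,S}$. We will use two standard lemmas.

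**Lemma 1 (Dilation).** *If $A\in\mathbb R^{m\times r}$, $m\ge2r$ and $\|A\|_2\le1$, there is a real matrix $\Delta$ such that $(A+\omega\Delta)^*(A+\omega\Delta)=I$ for all complex $\omega$ with $|\omega|=1$.*

Taking $A=U/2$ and $\omega=\pm1$ writes any isometry $U$ as a sum of two isometries. Hence $\mathcal P_{\mathbf r,T}\subseteq\mathcal P_{\mathbf r,T+1}$.

**Lemma 2 (Clifford Matrices).** *For $m\ge2$ and $d=2^m$, there is a linear map $\gamma:\mathbb C^m\to\mathbb C^{d\times d}$ with the following properties.*

1. *We have $\gamma(v)^2=(v^\top v)I$ and $\operatorname{tr}(\gamma(v)^*\gamma(v'))=d\,v^*v'$, and $\gamma(v)$ is real symmetric for real $v$. In particular, $\gamma(v)$ has rank at most $d/2$ if $v$ is isotropic and is invertible otherwise.*
2. *For every diagonal sign matrix $R$, there is an invertible $Q$ with $\gamma(Rv)=Q\gamma(v)Q^{-1}$ for all $v$.*
3. *In a suitable basis, $\gamma(e_1+ie_2)=2E_{12}\otimes I_{d/2}$ and $\gamma(e_1-ie_2)=2E_{21}\otimes I_{d/2}$, where $E_{12},E_{21}$ are $2\times2$ matrix units.*

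## 3 Problem Statement

For given $K$ and $S$, we seek the least $T$ for which each of the inclusions

$$\mathcal F_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T},\qquad\mathcal F^\circ_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T},\qquad\mathcal F_{\mathbf r,S}\subseteq\overline{\mathcal P_{\mathbf r,T}}\tag{2}$$

holds for all core sizes and ambient dimensions. The bar denotes Euclidean closure. The two sides have the same core size, but their cores may be unrelated. Enlarging the core is not a cheap alternative, since the usual rewriting of (1) as one orthonormal Tucker tensor uses a core with up to $S^K\tilde r$ entries.

The first two inclusions ask for exact representation. The third asks whether the orthonormal model has zero approximation bias. The distinction matters because sets of low-rank tensors need not be closed (de Silva and Lim, 2008).

## 4 Conversion to Orthonormal Factors

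**Theorem 1.** *Let $K,S\ge2$.*

*(a) $\mathcal F_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T}$ for $T=2^KS$.*

*(b) $\mathcal F^\circ_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T}$, and hence $\mathcal F_{\mathbf r,S}\subseteq\overline{\mathcal P_{\mathbf r,T}}$, for $T=2^{K-\lfloor K/S\rfloor}S$.*

*(c) If $K=2$, both $\mathcal F_{\mathbf r,S}$ and $\mathcal P_{\mathbf r,S}$ equal the set of matrices of rank at most $S\min(r_1,r_2)$.*

*(d) Every tensor in $\mathcal F_{\mathbf r,S}$ is a sum of $(K+1)S$ terms with a common core of size $\mathbf r$ and complex factors satisfying $U^*U=I$.*

*Proof.* Multiply all factors by one small constant and compensate in the core, so that Lemma 1 applies to each factor. For every term,

$$\bigotimes_kA_k=\frac1{2^K}\sum_{\epsilon\in\{\pm1\}^K}\bigotimes_k(A_k+\epsilon_k\Delta_k)=\frac1{K+1}\sum_{\omega^{K+1}=1}\bigotimes_k(A_k+\omega\Delta_k).\tag{3}$$

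The last average extracts the constant coefficient of a polynomial of degree at most $K$. The prefactors are the same for all terms and can be moved into the core. This proves (a) and (d).

For (b), choose disjoint sets of modes $I_1,\dots,I_S$, each of size $\lfloor K/S\rfloor$. For $k\in I_s$, take a QR decomposition $A_{k,s}=Q_kR_k$. Multiply all mode-$k$ factors on the right by $R_k^{-1}$, and apply $R_k$ to mode $k$ of the core. Term $s$ now has isometric factors in the modes $I_s$. Rescale the other $K-\lfloor K/S\rfloor$ factors of every term by one small constant, and apply the first identity in (3) to those factors only.

For (c), put $r=\min(r_1,r_2)$. Every matrix in $\mathcal F_{\mathbf r,S}$ has rank at most $Sr$. Conversely, let $B$ have rank at most $Sr$. Split a singular value decomposition into $r$ groups, $B=\sum_{j=1}^rU_j\Lambda_jV_j^\top$, each with between $1$ and $S$ singular values, zeros being allowed. Put $g_j=\operatorname{tr}\Lambda_j/S$.

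There are unit vectors $c_{j,s}$ with $\Lambda_j=g_j\sum_{s=1}^Sc_{j,s}c_{j,s}^\top$. This is clear if $g_j=0$. Otherwise, pad $\Lambda_j$ with zeros to size $S$. The Schur–Horn theorem gives an orthogonal $Q$ such that $Q^\top\Lambda_jQ$ has constant diagonal, and we take the columns of $g_j^{-1/2}\Lambda_j^{1/2}Q$ with the padding removed.

The isometries $A_{1,s}=[U_jc_{j,s}]_{j\le r}$ and $A_{2,s}=[V_jc_{j,s}]_{j\le r}$, with core $\operatorname{diag}(g_j)$, represent $B$. If $r_1\ne r_2$, add orthonormal columns and pad the core with zeros. ∎

## 5 Lower Bounds for Orthonormal LSR Models

In Theorems 2 and 3, the ambient dimensions are arbitrary subject to $m_k\ge Sr_k$.

**Theorem 2 (Exact Representation).** *Let $K\ge3$, $S\ge2$ and $\mathbf r=(r,\dots,r)$. There is a threshold $r_0(K,S)$ such that the following hold.*

*(a) If $r\ge r_0$ and $\mathcal F_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T}$, then $T\ge2^{K-2}(S-1)+1$.*

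*(b) If $r\ge r_0$ and $\mathcal F^\circ_{\mathbf r,S}\subseteq\mathcal P_{\mathbf r,T}$, then $T\ge2^{K-2}(S+1-K/2)$.*

*(c) For every $r\ge2$, if $\mathcal F^\circ_{\mathbf r,K}\subseteq\mathcal P_{\mathbf r,T}$, then $T\ge2^{(K-7)/(1+3/\log_2r)}$.*

**Theorem 3 (Approximation).** *Let $K\ge4$ and $S\ge2$, and suppose that $\mathcal F^\circ_{\mathbf r,S}\subseteq\overline{\mathcal P_{\mathbf r,T}}$.*

*(a) If $\mathbf r=(2,\dots,2,R,R,R,2)$, with $R$ sufficiently large in terms of $K$ and $S$, then $T\ge2^{(K-4)(1-1/S)}S$.*

*(b) If $\mathbf r=(2,\dots,2)$ and $S=2$, then $T\ge\big(2^K/(8K)\big)^{1/4}$.*

The proofs give more than one bad tensor. Whenever $T$ violates a stated bound, there is a fixed choice of factors for which the inclusion fails for Lebesgue-almost every core.

**Corollary 1.** *(a) In either setting of Theorem 3, let $T$ be below the stated bound. There is a coefficient tensor in $\mathcal F^\circ_{\mathbf r,S}$ at which every estimator with values in $\mathcal P_{\mathbf r,T}$, including LSRTR, is inconsistent, whatever the link function.*

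*(b) Let $S\ge K\ge3$, $r_k=r\ge r_0(K,S)$ and $m_k=m\ge2^KSr$. Consider $n$ independent samples from linear regression with standard Gaussian covariates and Gaussian noise of variance $\sigma^2$. If $\mathcal P_{\mathbf r,T}\supseteq\mathcal F^\circ_{\mathbf r,S}$, then*

$$\inf_{\hat b}\sup_{b\in\mathcal P_{\mathbf r,T}}\mathbb E\|\hat b-b\|_2^2\ \ge\ 2^{K-4}\,\frac{\sigma^2Smr}{n}.$$

For comparison, the free model in (b) has at most $KSmr+r^K$ parameters.

*Proof.* In (a), Theorem 3 supplies a tensor at positive distance from $\mathcal P_{\mathbf r,T}$.

In (b), put $q=\lceil2^{K-4}S\rceil$. Theorem 2(b) gives $T\ge2^{K-3}S+2\ge2q$. Fix isometries $J_1,\dots,J_q$ with mutually orthogonal ranges and the core $g=\sum_{j\le r}e_j^{\otimes K}$. As the matrices $A_s$ vary, the tensors $\sum_{s\le q}(A_s\otimes J_s\otimes\dots\otimes J_s)g$ form a subspace of dimension $qmr$. By Lemma 1 applied in the first mode, this subspace lies in $\mathcal P_{\mathbf r,2q}$.

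Place the prior $\mathcal N(0,\tau^2I)$ on the subspace, and let $\Xi$ be the design matrix in an orthonormal basis of it. By Jensen's inequality, the Bayes risk satisfies

$$\mathbb E\operatorname{tr}\big(\sigma^{-2}\Xi^\top\Xi+\tau^{-2}I\big)^{-1}\ge\frac{qmr}{n\sigma^{-2}+\tau^{-2}}.$$

Let $\tau\to\infty$. ∎

### 5.1 Tightness of Theorems 2 and 3

Table 1 collects the answers to (2). The bounds differ by a factor of at most $8$ in the first row and at most $32$ in the other two.

| Original factors | Representation | Lower bound | Upper bound |
|---|---|---|---|
| Arbitrary | Exact | $2^{K-2}(S-1)+1$ | $2^KS$ |
| Full rank | Exact | $2^{(K-4)(1-1/S)}S$ | $2^{K-\lfloor K/S\rfloor}S$ |
| Arbitrary | In the closure | $2^{(K-4)(1-1/S)}S$ | $2^{K-\lfloor K/S\rfloor}S$ |

*Table 1: Worst-case number of real orthonormal terms, for $K\ge4$ and $S\ge2$.*

For a single Kronecker product, with no core to adjust, the answer is exact.

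**Theorem 4.** *Let $A=\bigotimes_kA_k\ne0$.*

*(a) Suppose exactly $\nu$ of the $A_k$ are not scalar multiples of isometries. Then $A$ is a linear combination of $2^\nu$ isometric products, and is not a limit of linear combinations of fewer.*

*(b) Suppose all $r_k=2$, and let $\sigma_k\ge\sigma_k'$ be the singular values of $A_k$. Let $c_1\ge\dots\ge c_{2^K}$ be the numbers $\prod_k(\sigma_k\pm\sigma_k')$. Over real linear combinations $L$ of $T\le2^K$ isometric products,*

$$\min_L\|A-L\|_F^2=2^{-K}\sum_{j>T}c_j^2.$$

For rank-one factors in (b), the best relative squared error is thus $1-T/2^K$.

### 5.2 Roadmap for Proofs of Theorems 2 and 3

Fix $0\le a\le K-2$. Let $J_{k,s}$ embed $\mathbb R^{r_k}$ as the $s$th block of $r_k$ coordinates in $\mathbb R^{m_k}$. For real $r_k\times r_k$ matrices $C_{k,s}$, $k\le a$, define

$$C_s=\bigotimes_{k\le a}J_{k,1}C_{k,s},\qquad M=\sum_{s=1}^SC_s\otimes\bigotimes_{k>a}J_{k,s}.\tag{4}$$

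The hard tensors are $Mg\in\mathcal F_{\mathbf r,S}$. We always take the $C_{k,1}$ invertible, so $M$ is injective. The first $a$ modes produce the exponential factor. The remaining modes keep the $S$ terms apart, so that their costs add.

The proofs have three steps. First, if many tensors $Mg$ have orthonormal representations, then one sum $L$ of isometric products has a range containing all but a few dimensions of the range of $M$. This eliminates the unknown core. Secondly, we apply $L$ to a complex core that is isotropic in the first $a$ modes and avoids the exceptional dimensions. Thirdly, we flatten the result with Clifford matrices. Each isotropic mode halves the rank available to a term of $L$, whereas the same vector, viewed in the range of $M$, has large rank.

To define the flattening, let $\Gamma=\gamma\otimes\dots\otimes\gamma$ act on the first $a$ modes. It is an injective linear map into $D\times D$ matrices, where $D=\prod_{k\le a}2^{m_k}$. Define $\Phi$ linearly by

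$$\Phi(y_1\otimes\dots\otimes y_K)=\Gamma(y_1\otimes\dots\otimes y_a)\otimes\big[(y_{a+1}\otimes\dots\otimes y_{K-1})\,y_K^\top\big].$$

Put $N=\prod_{a<k<K}r_k$. A *test core* is a vector

$$h=z_1\otimes\dots\otimes z_a\otimes w\otimes v,\qquad z_k\in\mathbb C^{r_k}\text{ isotropic},\quad w\in\mathbb C^N,\quad v\in\mathbb C^{r_K}.$$

A *slice* of $x\in\mathbb C^{\tilde r}$ is obtained by fixing its indices in all modes $k>a$.

### 5.3 Proofs of Theorems 2 and 3

We may assume that $m_k=(S+T)r_k$. Smaller dimensions can be padded with zeros. In larger dimensions, any $T$ mode-$k$ factors can be moved into the first $(S+T)r_k$ coordinates by an orthogonal map that fixes the first $Sr_k$ coordinates. This does not change the distance to $Mg$. The $T$ terms then have a total of

$$p=T(S+T)\sum_kr_k^2\tag{5}$$

factor entries. We need five lemmas.

**Lemma 3.** *(a) If $L$ is a linear combination of $T$ isometric products and $h$ is a test core, then $\operatorname{rank}\Phi(Lh)\le2^{-a}TD$.*

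*(b) If $x'$ is a slice of $x\in\mathbb C^{\tilde r}$, then $\operatorname{rank}\Phi(Mx)\ge\sum_s\operatorname{rank}\Gamma(C_sx')$.*

**Lemma 4.** *(a) Suppose $Mg\in\mathcal P_{\mathbf r,T}$ for a set of $g$ of positive measure. Then some sum $L$ of $T$ isometric products satisfies $\dim(\operatorname{range}L\cap\operatorname{range}M)\ge\tilde r-p$.*

*(b) Suppose $Mg\in\overline{\mathcal P_{\mathbf r,T}}$ for a set of $g$ of positive measure. Then there are injective matrices $L_j$, each a real linear combination of $T$ isometric products, whose ranges converge to a subspace $E$ with $\dim(E\cap\operatorname{range}M)\ge\tilde r-p$.*

The next lemma finds product vectors in the kernel of a matrix of small separation rank.

**Lemma 5.** *Let $Z=\sum_{l=1}^\kappa\bigotimes_kZ_{k,l}$ be real, where $Z_{k,l}$ has $r_k$ columns. Let $t_1,\dots,t_K$ be positive integers with $\operatorname{rank}Z<\prod_kt_k$. Then $Z$ vanishes on $\bigotimes_kW_k$ for some subspaces $W_k\subseteq\mathbb R^{r_k}$ of codimension at most $\kappa(t_k-1)$.*

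The last two lemmas bound the sum in Lemma 3(b). Lemma 7 rests on a support uncertainty principle for several product bases, in the spirit of Donoho and Stark (1989).

**Lemma 6.** *Let $\Pi_k$, $k\le a$, be diagonal projections, and put $C(\alpha)=\bigotimes_{k\le a}J_{k,1}\big(\Pi_k+\alpha(I-\Pi_k)\big)$. If $\Gamma(C(0)x')$ is invertible and $\alpha_1,\dots,\alpha_S$ are distinct and positive, then*

$$\sum_s\operatorname{rank}\Gamma(C(\alpha_s)x')\ge(S-a/2)D.$$

**Lemma 7.** *If $r_1=\dots=r_a=2$, there are real invertible $C_{k,s}$ such that every nonzero $x'\in(\mathbb C^2)^{\otimes a}$ satisfies*

$$\sum_s\operatorname{rank}\Gamma(C_sx')\ge2^{-a/S}SD.$$

We may also assume that $T\ge S$. Indeed, take $a=0$ in (4). For all the core sizes considered and almost every $g$, the mode-$K$ unfolding of $Mg$ has rank $Sr_K$. On $\overline{\mathcal P_{\mathbf r,T}}$, this rank is at most $Tr_K$.

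*Proof of Theorem 2.* Take $C_s=C(\alpha_s)$ with $\alpha_1=1$. For (a), set $\alpha_s=0$ for $s\ge2$. For (b) and (c), take the $\alpha_s$ distinct and positive, so that all factors have full rank. The number $a$ and the projections are specified below.

Suppose $Mg\in\mathcal P_{\mathbf r,T}$ on a set of positive measure, and take $L$ from Lemma 4(a). Let $J=\bigotimes_kJ_{k,1}$, so that $J^\top M=I$. Define

$$X=J^\top L=\sum_{t=1}^T\bigotimes_kX_{k,t},\qquad Z=L-MX.$$

The subspace $\{h:Lh\in\operatorname{range}M\}$ has codimension at most $p$. If $Lh=Mx$, then $Xh=x$ and $Zh=0$. Therefore

$$\operatorname{rank}Z\le p,\qquad\operatorname{rank}X\ge\tilde r-p.\tag{6}$$

We will construct a test core $h$ and a slice $x'$ of $Xh$ such that

$$Zh=0\qquad\text{and}\qquad\Gamma(C(0)x')\text{ is invertible}.\tag{7}$$

Then $Lh=MXh$, and Lemma 3 gives

$$2^{-a}TD\ge\sum_s\operatorname{rank}\Gamma(C(\alpha_s)x').\tag{8}$$

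*Parts (a) and (b).* We may assume $T\le2^KS$. All implied constants below depend only on $K$ and $S$. Take $a=K-2$ and $\Pi_k=e_1e_1^\top$ for $k\le K-3$, and let $\Pi_{K-2}$ have rank $\rho=\lfloor r^{3/4}\rfloor$.

The matrix $Z$ is a sum of $T(S+1)$ Kronecker products. Apply Lemma 5 with $t_k=1$ for $k\le K-3$ and $t_k=\lfloor p^{1/3}\rfloor+1$ in the last three modes. Then $Z$ vanishes on $\bigotimes_kW_k$. Here $W_k=\mathbb R^r$ for $k\le K-3$, and the last three subspaces have codimension at most $c=T(S+1)p^{1/3}=O(r^{2/3})$.

Put $Y=(\Pi_1\otimes\dots\otimes\Pi_a\otimes I\otimes I)X$. By (6), $\operatorname{rank}Y\ge\rho r^2-p$. For $k\le K-3$, the row spaces of the matrices $\Pi_kX_{k,t}$ span a subspace $V_k$ of dimension at most $T$. The row space of $Y$ lies in $\bigotimes_{k\le K-3}V_k\otimes(\mathbb R^r)^{\otimes3}$. If $Y$ vanished on $\bigotimes_kW_k$, its rank would therefore be at most $3cr^2T^{K-3}=O(r^{8/3})$. This is impossible for large $r$, since $\rho r^2-p$ has order $r^{11/4}$. Hence $Yu\ne0$ for some real $u=\bigotimes_ku_k$ with $u_k\in W_k$.

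For large $r$, we also have $c+T\rho+1<r$. For each $k\le a$, we can thus choose a real $u'_k\in W_k$ with

$$u'_k\perp u_k,\qquad\|u'_k\|=\|u_k\|,\qquad\Pi_kX_{k,t}u'_k=0\quad\text{for all }t.$$

Then $h=\bigotimes_{k\le a}(u_k+iu'_k)\otimes u_{K-1}\otimes u_K$ is a test core with $Zh=0$, and $Yh=Yu$ is real and nonzero. Some slice $x'$ of $Xh$ therefore satisfies $C(0)x'=e_1^{\otimes(K-3)}\otimes y$ with $y$ real and nonzero. A nonzero real vector is not isotropic, so (7) holds.

In (a), the right side of (8) exceeds $(S-1)D$: the terms with $s\ge2$ equal $D$, and the first term is positive. In (b), it is at least $(S+1-K/2)D$ by Lemma 6. These are the two claimed bounds.

*Part (c).* Here $S=K\le T$, so $(T+1)p\le4KT^3r^2$. Let $\ell$ be the least integer with $r^\ell>4KT^3r^2$. Then $r^{\ell-3}\le4KT^3$, which gives $2^\ell\le32K\,T^{3/\log_2r}$. It is therefore enough to prove

$$T\ge2^{K-\ell-2}K.\tag{9}$$

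This is immediate if $\ell\ge K$. Otherwise, take $a=K-1-\ell$ and all $\Pi_k=e_1e_1^\top$, so that $N=r^\ell>(T+1)p$.

Put $Y=(e_1^\top\otimes\dots\otimes e_1^\top\otimes I_N\otimes e_1^\top)X$, which has rank at least $N-p$. For a product $z$ of $a$ isotropic vectors and $v\in\mathbb C^r$, let $Y_{z,v}$ be the map $w\mapsto Y(z\otimes w\otimes v)$. All these maps lie in the span of the $T$ matrices $\bigotimes_{a<k<K}X_{k,t}$. Since test cores span $\mathbb C^{\tilde r}$, the range of $Y$ is the sum of the ranges of at most $T$ of the $Y_{z,v}$. One of them has rank at least $(N-p)/T>p$.

Fix this choice of $z$ and $v$. The kernel of $w\mapsto Z(z\otimes w\otimes v)$ has codimension at most $p$, so it contains a $w$ with $Y_{z,v}w\ne0$. For $h=z\otimes w\otimes v$, some slice $x'$ of $Xh$ makes $C(0)x'$ a nonzero multiple of $e_1^{\otimes a}$. Thus (7) holds. By (8) and Lemma 6, $T\ge2^a(K-a/2)$, which implies (9). ∎

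*Proof of Theorem 3.* We first prove the implication

$$r_1=\dots=r_a=2\ \text{ and }\ N>p\quad\Longrightarrow\quad T\ge2^{a(1-1/S)}S.\tag{10}$$

Build $M$ from the matrices of Lemma 7, and suppose $Mg\in\overline{\mathcal P_{\mathbf r,T}}$ on a set of positive measure. Take $L_j$ and $E$ from Lemma 4(b). Since $\dim E=\tilde r$, there is a real linear map $\Psi$ from the ambient space to $\mathbb R^p$ with $E\cap\ker\Psi=E\cap\operatorname{range}M$. We complexify all spaces and maps.

Fix a nonzero product $z$ of $a$ isotropic vectors and a nonzero $v$. Because $N>p$, there are nonzero $w_j$ with $\Psi L_j(z\otimes w_j\otimes v)=0$. As $L_j$ is injective, we can scale $w_j$ so that $y_j=L_j(z\otimes w_j\otimes v)$ is a unit vector.

A subsequence converges to a unit vector $y\in E\cap\ker\Psi$. Thus $y=Mx$ for some $x\ne0$. Matrix rank cannot increase in a limit, so Lemma 3(a) gives $\operatorname{rank}\Phi(y)\le2^{-a}TD$. Lemmas 3(b) and 7, applied to a nonzero slice of $x$, give $\operatorname{rank}\Phi(y)\ge2^{-a/S}SD$. This proves (10).

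For (a), we may assume $T\le2^KS$. Take $a=K-4$. Then $N=R^3$ and $p=O(R^2)$, so (10) applies for large $R$.

For (b), we have $p\le8KT^2$. Let $\ell$ be the least integer with $2^\ell>8KT^2$, and put $a=K-1-\ell$. Then $2^a\ge2^K/(32KT^2)$. Moreover $T^2\ge4\cdot2^a$, by (10) if $a\ge0$ and by $T\ge2$ otherwise. Hence $T^4\ge2^K/(8K)$. ∎

## 6 Conclusion

When the core is shared, orthonormality of the factors is a modelling assumption with an exponential worst-case cost. We determined this cost up to absolute constants, both for exact representation and for arbitrarily accurate approximation. Experiments with matrix covariates cannot reveal this loss of expressiveness, since the two models coincide for $K=2$. The cost can be avoided by leaving the factors unconstrained, or reduced to a factor of $K+1$ by allowing complex factors.

Three questions remain open. Theorem 3 shows that the approximation bias is positive but does not estimate it. We have not determined the cost of approximation for cores whose side lengths all equal some $r\ge3$. The exact constants in Table 1 are also unknown.

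## A Supporting Results

### A.1 Proofs

*Proof of Lemma 1.* Since $m\ge2r$, there is an $m\times r$ isometry $W$ with $W^\top A=0$. Put $\Delta=W(I-A^\top A)^{1/2}$. Then $A^\top\Delta=0$ and $A^\top A+\Delta^\top\Delta=I$. ∎

*Proof of Lemma 2.* We use the Jordan–Wigner construction. With $\mathsf X=E_{12}+E_{21}$ and $\mathsf Z=\operatorname{diag}(1,-1)$, set

$$\gamma(e_j)=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes I_2^{\otimes(m-j)}.$$

These are pairwise anticommuting real symmetric involutions, which gives the identities in property 1. The rank bound holds because a matrix with square zero has its range inside its kernel.

Conjugation by $\mathsf Z$ in position $j$ changes the sign of $\gamma(e_j)$ and fixes the other generators. This gives property 2.

The matrices $G_\pm=\frac12\gamma(e_1\pm ie_2)$ satisfy $G_\pm^2=0$ and $G_+G_-+G_-G_+=I$. Hence $G_+G_-$, $G_+$, $G_-$, $G_-G_+$ form a complete system of $2\times2$ matrix units, which gives property 3. ∎

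*Proof of Lemma 3.* For an isometric product $\bigotimes_kU_k$, the matrix $\Phi((\bigotimes_kU_k)h)$ is the Kronecker product of the matrices $\gamma(U_kz_k)$, $k\le a$, with a matrix of rank at most one. Each $U_kz_k$ is isotropic, so the rank is at most $2^{-a}D$. Subadditivity of rank gives (a).

For (b), suppose $x'$ fixes the indices $j_{a+1},\dots,j_K$. View $\Phi(Mx)$ as a matrix of $D\times D$ blocks. Select the block rows indexed by $\bigotimes_{a<k<K}J_{k,s}e_{j_k}$ and the block columns indexed by $J_{K,s}e_{j_K}$, for $s=1,\dots,S$. By (4), the resulting submatrix is block diagonal with blocks $\Gamma(C_sx')$. ∎

*Proof of Lemma 4.* We use three facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 9.3). Semialgebraic maps do not increase dimension. Taking the closure preserves dimension. A semialgebraic family with base of dimension at most $p$ and fibres of dimension at most $q$ has total dimension at most $p+q$.

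Consider a semialgebraic family of subspaces $E_\theta$ with parameter set of dimension at most $p$. If every $E_\theta\cap\operatorname{range}M$ has dimension less than $\tilde r-p$, then their union has dimension less than $\tilde r$. It therefore has measure zero in $\operatorname{range}M$.

For (a), apply this to the ranges of sums of $T$ isometric products, whose union is $\mathcal P_{\mathbf r,T}$. They are parametrised by a product of Stiefel manifolds of dimension at most $p-1$.

For (b), let $L$ be such a sum and let $U$ be its first term. Since $U^\top(L+\delta U)=U^\top L+\delta I$, the matrix $L+\delta U$ is injective for all but finitely many real $\delta$. Let $\Theta$ be the closure of the set of orthogonal projections onto the ranges of all such injective matrices. It is compact and semialgebraic, of dimension at most $p$. The union of the ranges of its members is closed. Letting $\delta\to0$ shows that this union contains $\mathcal P_{\mathbf r,T}$, and hence its closure. Apply the same dimension argument to $\Theta$. ∎

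*Proof of Lemma 5.* Suppose that $Z$ is nonzero on every product of subspaces of the stated codimensions. For each $k$ and $j\le t_k$, draw independent standard Gaussian row vectors $\varphi_{k,j}$, and put

$$W_{k,j}=\bigcap_{j'<j}\ \bigcap_{l\le\kappa}\ker(\varphi_{k,j'}Z_{k,l}).$$

This subspace has codimension at most $\kappa(t_k-1)$. Given the $\varphi_{k,j}$, draw independent standard Gaussian vectors $u_{k,j}\in W_{k,j}$. For multi-indices $\mathbf j',\mathbf j\in\prod_k\{1,\dots,t_k\}$, set

$$H_{\mathbf j',\mathbf j}=\Big(\bigotimes_k\varphi_{k,j'_k}\Big)Z\Big(\bigotimes_ku_{k,j_k}\Big).$$

This entry vanishes whenever $j'_k<j_k$ for some $k$. Thus $H$ is triangular in lexicographic order.

Fix $\mathbf j$ and condition on all $\varphi_{k,j'}$ with $j'<j_k$. This determines $\bigotimes_kW_{k,j_k}$, on which $Z$ is nonzero. The entry $H_{\mathbf j,\mathbf j}$ is then a nonzero multilinear form in the independent Gaussian vectors $\varphi_{k,j_k}$ and $u_{k,j_k}$, so it is nonzero almost surely. Hence $\operatorname{rank}Z\ge\operatorname{rank}H=\prod_kt_k$, a contradiction. ∎

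*Proof of Lemma 6.* The entries of $F(\alpha)=\Gamma(C(\alpha)x')$ are polynomials of degree at most $a$. Since $F(0)$ is invertible, $\det F$ is a nonzero polynomial of degree at most $aD$. Its order of vanishing at any point is at least the corank of $F$ there.

The matrices $C(\alpha)$ and $C(-\alpha)$ differ by left multiplication with a diagonal sign matrix in each mode. By Lemma 2, $F(\alpha)$ and $F(-\alpha)$ have equal rank. Counting zeros at the $2S$ distinct points $\pm\alpha_s$ gives

$$2\sum_s\big(D-\operatorname{rank}F(\alpha_s)\big)\le aD.\qquad∎$$

*Proof of Lemma 7.* Index the coordinates of $(\mathbb C^2)^{\otimes a}$ by $\mathbb F_2^a$. We claim that, for complex $2\times2$ matrices $(B_{k,s})$ outside a proper algebraic subset, every $x'\ne0$ satisfies

$$\prod_{s=1}^Sn_s\ge2^{a(S-1)},\qquad n_s=\Big|\operatorname{supp}\Big(\big(\textstyle\bigotimes_kB_{k,s}\big)x'\Big)\Big|.\tag{11}$$

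Fix sets $\Omega_s\subseteq\mathbb F_2^a$ with $\prod_s|\Omega_s|<2^{a(S-1)}$. Requiring the $s$th support to lie in $\Omega_s$ for every $s$ is a homogeneous linear system in $x'$. The tuples $(B_{k,s})$ for which it has a nonzero solution form an algebraic set.

To see that this set is proper, draw independent uniform shifts $b_s\in\mathbb F_2^a$. The expected size of $\bigcap_s(\Omega_s+b_s)$ is $2^{a(1-S)}\prod_s|\Omega_s|<1$, so some shifts make the intersection empty. For these shifts, take $B_{k,s}=\mathsf X^{b_s(k)}$, with $\mathsf X$ the coordinate swap. The system then forces $x'=0$. There are finitely many choices of $(\Omega_s)$, so the claim follows.

Let $Q$ be the $2\times2$ matrix with columns $e_1\pm ie_2$. A nonzero complex polynomial cannot vanish at every real point. We can therefore choose real invertible $C_{k,s}$ such that $B_{k,s}=Q^{-1}C_{k,s}$ satisfies (11).

Now $n_s$ counts the nonzero coefficients of $C_sx'$ with respect to the vectors $\bigotimes_k(e_1\pm ie_2)$. By property 3 of Lemma 2, $\Gamma$ sends these vectors to multiples of identity blocks of size $2^{-a}D$, lying in distinct block rows and distinct block columns. Hence $\operatorname{rank}\Gamma(C_sx')=2^{-a}Dn_s$. The arithmetic–geometric mean inequality and (11) finish the proof. ∎

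*Proof of Theorem 4.* For the upper bound in (a), rescale and apply (3) to the $\nu$ exceptional factors.

For the lower bound, in each exceptional mode choose orthonormal right singular vectors $v_k,v_k'$ with different singular values. Then $z_k=v_k+iv_k'$ is isotropic and $A_kz_k$ is not. In every other mode, choose a linear functional $f_k$ with $f_k(A_k)=1$. Consider the linear map

$$\bigotimes_kB_k\ \longmapsto\ \prod_{k\text{ not exceptional}}f_k(B_k)\ \bigotimes_{k\text{ exceptional}}\gamma(B_kz_k).$$

It sends $A$ to an invertible matrix, and each isometric product to a matrix whose rank is at most $2^{-\nu}$ times its size. Rank is subadditive and cannot increase in a limit, so $2^\nu$ terms are necessary.

For (b), write the singular value decomposition as $A_k=\sigma_ku_kv_k^\top+\sigma_k'u_k'v_k'^\top$. The isometries $U_k^\pm=u_kv_k^\top\pm u_k'v_k'^\top$ are orthogonal in the Frobenius inner product, and

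$$A_k=\tfrac12(\sigma_k+\sigma_k')U_k^++\tfrac12(\sigma_k-\sigma_k')U_k^-.$$

Expanding $A$ gives $2^K$ orthogonal terms with squared norms $2^{-K}c_j^2$. Keeping the largest $T$ attains the stated error.

Conversely, let $\Gamma$ now act on all $K$ modes, with matrices of size $D$, and let $z=\bigotimes_k(v_k\pm iv_k')$ for any choice of signs. For $G=\gamma(\sigma_ku_k\pm i\sigma_k'u_k')$, we have

$$G^*G=(\sigma_k^2+\sigma_k'^2)I\pm2\sigma_k\sigma_k'\,i\gamma(u_k)\gamma(u_k').$$

The matrix $i\gamma(u_k)\gamma(u_k')$ is a Hermitian involution with trace zero. Hence the singular values of $\Gamma(Az)$ are the $c_j$, each repeated $2^{-K}D$ times. Also, $\operatorname{rank}\Gamma(Lz)\le2^{-K}TD$. The Eckart–Young theorem gives

$$D\,\|(A-L)z\|_2^2=\|\Gamma(Az)-\Gamma(Lz)\|_F^2\ge2^{-K}D\sum_{j>T}c_j^2.$$

As the signs vary, the vectors $2^{-K/2}z$ form an orthonormal basis. The average of $\|(A-L)z\|_2^2$ over the signs is therefore $\|A-L\|_F^2$, which proves the lower bound. ∎
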